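# Deciding Convex Liveness Arguments for Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

A variant argument proves liveness for an ordinary differential equation (ODE) by showing that, until the goal is reached, certain quantities obey differential inequalities that cannot hold forever. This paper determines which convex semialgebraic inequalities have that property. We prove that a semialgebraic system which is convex in the unknown functions and their derivatives, has coefficients in a Hardy field, and is solvable on a half-line also has a solution in a Hardy field. No bound on the growth of the given solution is assumed. Combined with work of Aschenbrenner, van den Dries and van der Hoeven, this decides the soundness of convex variant rules with rational data. It also decides whether a semialgebraic differential inclusion with convex graph and rational data has a solution that exists for all future time. Without convexity, soundness is undecidable.

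**Keywords:** differential equations, liveness, differential dynamic logic, Hardy fields

## 1 Introduction

Liveness for an ODE means that its solutions reach a goal in finite time. Tan and Platzer [1, 2] derive several liveness arguments from the literature in differential dynamic logic (dL), and find that many had been stated incorrectly. Their rules rest on a common step. Until the goal is reached, a *variant* $p$ satisfies inequalities, such as $p\le0$ and $\dot p\ge c>0$, that no function can satisfy forever.

Which inequalities can play this role? Table 1 illustrates three difficulties: *i)* progress may slow down too quickly, *ii)* higher-order inequalities may force oscillation, and *iii)* nonlinear inequalities may force blow up in finite time, or merely very fast growth.

**Table 1.** Some convex variant conditions, with time $t$ and a constant $c$.

| Condition | Sound as a liveness argument? |
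|---|---|
| $p\le0,\ \dot p\ge c$ | iff $c>0$ |
| $p\le0,\ \dot p>0$ | no |
| $p<0,\ t^2\ddot p+cp\ge0$ | iff $c>1/4$ (Kneser's criterion) |
| $p>0,\ \dot p\ge p^2$ | yes |
| $p>0,\ \dot p\ge p,\ \ddot p\ge c\dot p^2/p+\dot p$, where $c\ge0$ | iff $c>1$ |

This paper answers the question for every semialgebraic condition that is convex in the variants and their derivatives. The number of variants and the order of derivatives are arbitrary.

- If such a condition, with coefficients in a Hardy field, can hold on a half-line, then it has a non-oscillating solution (Theorem 2).
- For rational data, soundness of the corresponding proof rule is decidable. The exact requirement on its symbolic constants is computable (Theorem 3).

The results concern solvability on some half-line, with no initial condition. The algorithm is the decision procedure for transseries [3, 4], and we make no claim of efficiency. Two lemmas are proved in Appendix A.

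## 2 Background

### 2.1 Liveness in dL

We use the notation of [1]. For a polynomial ODE $\alpha$, the formula $\langle\alpha\,\&\,Q\rangle P$ says that the solution reaches $P$ while staying in $Q$. The formula $[\alpha\,\&\,Q]P$ says that $P$ holds for as long as the solution stays in $Q$. Here $P,Q,S$ are formulas of real arithmetic, and $\dot p$ is the Lie derivative of $p$. We need one instance of axiom SAR of [1]:
$$[\alpha\,\&\,\neg(P\wedge Q)]Q\ \to\ \big(\langle\alpha\rangle P\to\langle\alpha\,\&\,Q\rangle P\big).$$

### 2.2 Hardy Fields

A *Hardy field* is a field of germs at $+\infty$ of real functions that is closed under the derivative $\partial$. It is ordered by eventual sign. A statement of real arithmetic about finitely many germs holds in a real closed Hardy field iff it holds for their values at all large times.

Write $f\prec g$ for $f=o(g)$, $f\preccurlyeq g$ for $f=O(g)$, and $f\asymp g$ for $f\preccurlyeq g\preccurlyeq f$. Put $f^\dagger=f'/f$. Integrability always refers to a neighborhood of $+\infty$. If $z,\phi>0$ lie in a Hardy field, $z\succ1$, and $\phi$ is not integrable, then
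$$z^\dagger\prec\phi\, z^{1/q}\qquad\text{for all }q>0,\tag{1}$$
because $(z^{-1/q})'$ is integrable.

A *pre-H-field* is an ordered differential field with a convex subring $O$, with maximal ideal $\mathfrak m$, satisfying two conditions: $f>O$ implies $f'>0$, and $f'/g^\dagger\in\mathfrak m$ whenever $f\in O$ and $0\ne g\in\mathfrak m$. *H-closed* fields are the Liouville closed, ω-free, newtonian H-fields of [3]. They are real closed pre-H-fields in which each element of $O$ is a constant plus an element of $\mathfrak m$.

Call a Hardy field *closed* if it contains $\mathbb R$ and is H-closed, with $O$ the bounded germs. It is then closed under $\exp$, $\log$ and integration. Call it *small* if it is closed and has countable differential transcendence degree over $\mathbb R$.

**Lemma 1** (Aschenbrenner, van den Dries, van der Hoeven). *Let $\mathbb M$ be a maximal Hardy field.*

**(H1)** *$\mathbb M$ is closed, and every Hardy field has a closed, differentially algebraic Hardy field extension* [4].

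**(H2)** *Every pre-H-field extends to an H-closed field. The theory of H-closed fields is model complete, and its definable sets of constants are semialgebraic. All closed Hardy fields have the same decidable theory, that of H-closed fields with small derivation* [3, §§10.5, 14.5, Ch. 16].

**(H3)** *Every nonzero $A\in\mathbb M[\partial]$ maps $\mathbb M$ onto $\mathbb M$. It is a product of elements of $\mathbb M$, copies of $\partial$, and operators $(d/ds)^2+1$ with $s\in\mathbb M$, $s\to\infty$. Every solution of $Ay=0$ is a finite sum of germs $fe^{i\varphi}$, where $f\in\mathbb M[i]$ and $\varphi\in\mathbb M$ is zero or unbounded* [5, Introduction and §7.4].

**(H4)** *Between any countable sets $A<B$ in $\mathbb M$ lies an element of $\mathbb M$* [6]. *If $H$ is small, every subset of $H$ has countable cofinality and coinitiality* [7, 8], *and every continuous germ is dominated by an element of a Hardy field extension of $H$* [6].

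**(H5)** *Let $H$ be a closed Hardy field. Let $y$, in a Hardy field extension, be* immediate *over $H$: for each $b\in H$, some $b_1\in H$ has $y-b_1\prec y-b\neq0$. Let $P\ne0$ be a differential polynomial over $H$. Among the pairs $b,\rho\in H$ with $y-b\prec\rho$, take any with $\rho$ sufficiently small. Then $P(b)\ne0$ and, for all sufficiently small non-integrable $\phi\in H^{>0}$,*
$$P(b+\rho X)=P(b)\big(1+Q(X,\delta X,\delta^2X,\dots)\big),\qquad\delta=\phi^{-1}\partial,$$
*where $Q$ is a polynomial with coefficients $\prec1$* [3, §§11.4, 14.5].

**(H6)** *If $K$ is small and $E\supseteq\mathbb R$ is an ω-free Hardy subfield of $K$, then every embedding $E\to\mathbb M$ of ordered differential fields extends to $K$* [7].

## 3 Liveness via Convex Variants

For a tuple of functions $y$, let $jy=(y,y',\dots,y^{(r)})$. The derivatives are only required to be locally integrable functions, in the sense of distributions.

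**Theorem 2** (Non-oscillating solutions). *Let $z$ be a finite tuple from a Hardy field. Let $\Phi(z,Y)$ be a formula of real arithmetic such that $\{Y:\Phi(z(t),Y)\}$ is convex for all large $t$. Suppose $\Phi(z(t),jy(t))$ holds for almost all large $t$. Then $\Phi(z,j\eta)$ holds for a tuple $\eta$ from a differentially algebraic Hardy field extension of $\mathbb R\langle z\rangle$.*

The convex sets need not be open, closed or bounded. Sections 4 and 5 prove the theorem.

A *template* consists of a formula $\Phi(z,Y)$ and a triangular ODE $z_i'=g_i(z_1,\dots,z_i)$, both with rational coefficients. The $g_i$ are polynomials, and $z_1=t$ is a clock with $t'=1$. The other variables can represent symbolic constants or functions such as $e^t$. The template is *convex* if $\Phi(z,\cdot)$ defines a convex set for every $z$, which is decidable. It is *solvable* if some $z,y$ satisfy $z'=g(z)$ and $\Phi(z,jy)$ on a half-line.

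Each template gives a proof rule. In it, $\alpha$ is any polynomial ODE that contains $z'=g(z)$, $p$ is any tuple of polynomials, and $jp$ lists their Lie derivatives:
$$\mathrm V_\Phi\quad\frac{\Gamma\vdash[\alpha\,\&\,\neg(P\wedge Q)]S\qquad S\vdash Q\wedge\Phi(z,jp)}{\Gamma,\ \forall\tau\,\langle\alpha\rangle(P\vee t>\tau)\vdash\langle\alpha\,\&\,Q\rangle P}$$
The assumption with $\tau$ says that the solution does not blow up before reaching $P$. The staging set rule SP& of [1] uses the condition $c>0\wedge p\le0\wedge\dot p\ge c$.

**Theorem 3** (Convex variant rules). *For a convex template, $\mathrm V_\Phi$ is sound iff the template is unsolvable, and this is decidable. The values of its symbolic constants for which it is unsolvable form a semialgebraic set, which can be computed.*

*Proof.* Suppose the template is unsolvable, the premises are valid, and a state satisfies the antecedent. If its solution never reached $P$, it would exist forever and stay in $S$, and so solve the template. Thus $\langle\alpha\rangle P$ holds, and SAR gives the conclusion.

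Conversely, let $(z,y)$ be a solution. A solution of a scalar equation $u'=g(u)$, with $g$ a polynomial over a Hardy field, generates a Hardy field over it [9]. So $z$ lies in a Hardy field, and Theorem 2 replaces $y$ by a differentially algebraic tuple $\eta$.

The field $\mathbb R\langle z,\eta\rangle$ is finitely generated over $\mathbb R$. Choose generators that include $z$ and $\eta$, and add the inverse of a common denominator of their derivatives. These germs solve a polynomial ODE $\alpha$, whose real coefficients we treat as constant variables. Let $p$ be the variables for $\eta$. Take $\Gamma$ empty, $S\equiv\Phi(z,jp)$, $P\equiv\neg S$ and $Q\equiv\mathit{true}$. The premises are valid, but the conclusion fails at late points of this solution.

This also shows that solvability is equivalent to the sentence $\exists z\,\exists\eta\,(z'=g(z)\wedge\Phi(z,j\eta))$ holding in a closed Hardy field. By (H2) this is decidable.

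Finally, leave the symbolic constants free in this sentence. There is an H-closed field with small derivation whose constants are the real algebraic numbers [3, §14.5]. There, (H2) makes the formula equivalent on constants to a formula of real arithmetic over $\mathbb Q$. The equivalence holds in closed Hardy fields too, so that formula can be found by search. ∎

**Corollary 4** (Convex inclusions). *Let $F\subseteq\mathbb R\times\mathbb R^{2n}$ be semialgebraic over $\mathbb Q$, with convex sections $F_t$. It is decidable whether some locally absolutely continuous $x$ satisfies $(x(t),x'(t))\in F_t$ almost everywhere on a half-line.*

*Proof.* Use the template with $z=t$. ∎

**Example.** In the last row of Table 1, $\lambda=\dot p/p$ satisfies $\lambda\ge1$ and $\dot\lambda\ge(c-1)\lambda^2+\lambda$. For $c>1$ it blows up, as in Levine's concavity method. For $c=1$, the function $\exp(e^t)$ is a solution, and every solution grows at least doubly exponentially. So a search among solutions of polynomial or exponential growth would wrongly accept the rule.

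**Proposition 5.** *Soundness of $\mathrm V_\Phi$ is undecidable for arbitrary templates.*

*Proof.* We define integers by zeros of the sine, following Richardson [10]. Given an integer polynomial $D$, take constants $c_i>0$ with $D(c)=0$ and require
$$\ddot p+p=0,\qquad\ddot q_i+c_i^2q_i=0,\qquad p\ne0\ \vee\ \textstyle\bigwedge_i(q_i=0\wedge\dot q_i\ne0).$$
In any solution, $p$ has two zeros at distance $\pi$, so every $c_i$ is an integer. Conversely, a positive integer zero of $D$ gives the solution $p=\sin t$, $q_i=\sin c_it$, which comes from a polynomial ODE. As in Theorem 3, the rule is sound iff $D$ has no such zero. This is undecidable by Matiyasevich's theorem. ∎

## 4 Averages and Weights

The first tool replaces arbitrary germs by non-oscillating ones, while preserving finitely many linear inequalities.

Let $\mathbb M$ be a maximal Hardy field. Let $\mathcal G$ be the $\mathbb M[\partial]$-module of germs of real distributions of finite order. A germ in $\mathcal G$ is *positive* if it is a nonzero nonnegative measure. For a real subspace $E\subseteq\mathbb M$, say that $\eta\in\mathbb M$ *matches* $v\in\mathcal G$ *over* $E$ if the following holds for all $e\in E$: whenever $v-e$ is positive, zero or negative, so is $\eta-e$.

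**Lemma 6** (Averaging). *Let $\mathcal N\subseteq\mathcal G$ be a finitely generated submodule containing $1$. Let $v_1,\dots,v_k\in\mathcal N$, and let $E$ be finite-dimensional. There is an $\mathbb M[\partial]$-linear map $\pi:\mathcal N\to\mathbb M$ with $\pi(1)=1$ such that each $\pi v_i$ matches $v_i$ over $E$.*

*Proof Sketch (Appendix A.1).* Repeated integration turns differential inequalities into order relations. Unknowns can then be removed one at a time, as in Fourier–Motzkin elimination. ∎

This lemma alone cannot detect blow up. Any finitely many tangents $y'\ge2hy-h^2$ of $y'\ge y^2$, with $h\in\mathbb M$, have a common positive solution. We also need Hardy germs that measure the size of the given solution.

Fix the data of Theorem 2 and put $v=(1,jy)$. Let $H_0$ be a closed, differentially algebraic Hardy field extension of $\mathbb R\langle z\rangle$. By (H4) and (H1), there is a small field $H_*\supseteq H_0$ containing:

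- a germ $\varepsilon\to\infty$ that lies below every positive unbounded element of $H_0$;
- a germ $w_0>0$ with $\int w_0|v|\,d\varepsilon<\infty$.

Call a small field *admissible* if it contains $H_*$.

Put $\varepsilon_0=\varepsilon$ and $\varepsilon_{n+1}=\exp\varepsilon_n$. These germs also lie below every positive unbounded element of $H_0$, and we measure sizes only up to such factors. Write $a\lesssim b$ if $|a|\le\varepsilon_n|b|$ for some $n$, and $a\ll b$ if $\varepsilon_n|a|<|b|$ for all $n$. Write $a\approx b$ if $a\lesssim b\lesssim a$.

A locally integrable germ $f$ has *size* $\rho\in H^{>0}$ if, for some $n$,
$$\int\frac{|f|}{\varepsilon_n\rho}\,d\varepsilon<\infty\qquad\text{and}\qquad\int\frac{\varepsilon_n|f|}{\rho}\,d\varepsilon=\infty.$$
We then write $\|f\|\approx\rho$, and we put $\|0\|=0$. Sizes are unique up to $\approx$ and persist in extensions of $H$. Where defined, they satisfy $\|af\|\approx|a|\|f\|$ and $\|f+g\|\lesssim\max(\|f\|,\|g\|)$.

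**Lemma 7** (Weights). *Let $H$ be admissible. Let $f\ne0$ have no size in $H$, and assume $\int h|f|\,d\varepsilon<\infty$ for some $h\in H^{>0}$. Let $\gamma_1,\dots,\gamma_\ell\ge0$ be locally integrable with $\int\gamma_i\,d\varepsilon=\infty$. Then there are $w>0$ in a Hardy field extension of $H$ and a measurable set of times $B$ such that, for all $n$ and $i$,*
$$\int w|f|\,d\varepsilon=\infty,\quad\int\frac{w|f|}{\varepsilon}\,d\varepsilon<\infty,\quad\int_B\varepsilon_nw|f|\,d\varepsilon<\infty,\quad\int_B\gamma_i\,d\varepsilon=\infty.$$

*Proof Sketch (Appendix A.2).* On long intervals, $w$ follows elements of $H$ that make the first integral converge. Between these intervals it makes excursions, each of which adds about $1$ to that integral. The excursions are controlled so that every differential polynomial in $w$ has an eventual sign. ∎

## 5 Non-oscillating Solutions

For admissible $H$, let $V_H$ be the $H$-span of the coordinates of $v$.

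**Lemma 8** (Sizes exist). *There is an admissible $H_1$ such that, for every admissible $H\supseteq H_1$, every nonzero element of $V_H$ has a size in $H$.*

*Proof.* Consider families $f_1,\dots,f_\ell\in V_H$, with measurable sets of times $A_1,\dots,A_\ell$, such that
$$\int\frac{|f_i|}{\varepsilon}\,d\varepsilon<\infty,\qquad\int_{A_i}|f_i|\,d\varepsilon=\infty,\qquad\int_{A_i}\varepsilon_n|f_j|\,d\varepsilon<\infty\quad(j>i,\ \text{all }n).$$
Such a family is linearly independent. Indeed, suppose $\sum a_jf_j=0$ with $\max|a_j|=1$, and take the first $i$ with $a_i\approx1$. Then $(a_j/a_i)f_j$ is $d\varepsilon$-integrable on $A_i$ for every $j\ne i$, whereas $f_i$ is not.

So $\ell$ is at most the length of $v$. Choose an admissible $H_1$ and a family with $\ell$ maximal. Suppose $0\ne f\in V_H$ has no size in some admissible $H\supseteq H_1$. Thanks to $w_0$, Lemma 7 applies with $\gamma_i=1_{A_i}|f_i|$. Replace each $A_i$ by $A_i\cap B$, and append $wf$ with the set of all times. This is a longer family over an admissible field containing $H\langle w\rangle$, a contradiction. ∎

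Call $e\in V_H^d$ *orthonormal* if $\|a\cdot e\|\approx|a|$ for every tuple $a$ from every admissible extension of $H$.

**Lemma 9** (Orthonormal basis). *For some admissible $H$, the space $V_H$ has an orthonormal basis.*

*Proof.* Work over $H_1$ and treat the coordinates of $v$ in turn. Let $e$ be orthonormal, and let $f$ be the next coordinate. It suffices to find an admissible extension $H$ and $h\in H^d$ such that no admissible extension of $H$ contains $\tilde h$ with $\|f-\tilde h\cdot e\|\ll\|f-h\cdot e\|$. Then $f-h\cdot e$ is zero or, divided by its size, extends $e$ to an orthonormal tuple.

Suppose there is no such pair. Then some admissible extension $H$ contains no best approximation $h$. Otherwise, form a chain in which each field improves on the best approximation in the previous one. Its union is admissible by model completeness and contains no best approximation.

By (H4), choose $h_k\in H^d$ whose errors $\rho_k\approx\|f-h_k\cdot e\|$ are coinitial among all errors and satisfy $\rho_{k+1}\ll\rho_k$. Orthonormality gives $|h_k-h_l|\approx\rho_k$ for $l>k$. Call $h$ a *limit* if $|h-h_k|\lesssim\rho_k$ for all $k$. There is no limit in $H^d$, but by (H4) there is a limit $h$ in an admissible $K\supseteq H$. For some coordinate $a$ of $h$, therefore,
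$$\text{for each }b\in H\text{ there is }b_1\in H\text{ with }a-b_1\ll a-b.\tag{2}$$

*Any Hardy field $H\langle a\rangle$ satisfying (2) is ω-free.* Apply (H5) to a differential polynomial $P$, and take $b_1$ from (2). By (1), all $\delta$-derivatives of $(a-b_1)/\rho$ are $\ll1$. So $P(a)-P(b_1)\ll P(a)$. Hence each nonzero $u\in H\langle a\rangle$ has some $c\in H$ with $u-c\ll u$. In particular, $H\langle a\rangle$ has the same value group as $H$.

By [3, §11.7], ω-freeness means that a certain pseudo-Cauchy sequence $(\omega_\beta)$ in $H$ has no pseudolimit. Its increments are $\asymp(\ell_{\beta+1}^\dagger)^2$, where the $\ell_\beta$ are coinitial among the positive unbounded elements. A pseudolimit $u\in H\langle a\rangle$ would satisfy $u-\omega_\beta\preccurlyeq(\varepsilon^\dagger)^2$ for large $\beta$. Some $c\in H$ would then satisfy
$$u-c\prec((1/\varepsilon)')^2\prec(\ell_\beta^\dagger)^2\quad\text{for all }\beta.$$
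So $c$ would be a pseudolimit in $H$, which is impossible.

*Two limits far apart.* Let $J=\{g\in K:g\ll\rho_k\text{ for all }k\}$. By (H4), take $\nu$ with $J<\nu<\rho_k$ for all $k$, in an admissible $K_1\supseteq K$. Let $\mathbb M\supseteq K_1$ be maximal. Both $a+\nu$ and $a-\nu$ satisfy (2), and by (H5) they generate isomorphic ordered differential fields over $H$. By (H6) there is an embedding $\iota:K_1\to\mathbb M$ over $H$ with $\iota(a+\nu)=a-\nu$. Thus
$$|h-\iota h|\ge a-\iota a=\nu+\iota\nu.$$

Apply Lemma 8 to the admissible fields $K$ and $\iota K$. Since $h$ and $\iota h$ are limits, $\|f-h\cdot e\|\in J$ and $\|f-\iota h\cdot e\|\in\iota J$. Hence $\|(h-\iota h)\cdot e\|\ll\nu+\iota\nu$, contradicting orthonormality. ∎

*Proof of Theorem 2.* Take $H$ and a basis $e$ from Lemma 9, and let $\mathbb M\supseteq H$ be maximal. Write $v=Te$ with a matrix $T$ over $H$. Let $O=\{a\in\mathbb M:a\lesssim1\}$, and define
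$$C=\{u\in\mathbb M^d:Tu=\lambda(1,Y)\text{ for some }\lambda>0\text{ and }Y\text{ with }\Phi(z,Y)\}.$$
This is a convex semialgebraic cone. The real cone defined by the same formula at time $t$ contains $e(t)$ for almost all large $t$.

Let $D$ be the convex hull of the unit vectors in the dual cone of $C$. It is closed, bounded and semialgebraic. It is nonempty, because the first row of $T$ is positive on $C$. Finally, let
$$\mathcal Z=\{u\in O^d:Tu=(1,j\eta)\text{ for some tuple }\eta\text{ from }\mathbb M\}.$$

*Step 1: each $a\in D$ has some $u\in\mathcal Z$ with $a\cdot u\approx1$.* By Carathéodory's theorem, $a\cdot e\ge a_1\cdot e/(d+1)\ge0$ for some unit vector $a_1$. By orthonormality there is $n$ such that
$$G=\int^t\frac{|e|}{\varepsilon_n}\,d\varepsilon\ \text{ is bounded},\qquad\widetilde G=\int^t\varepsilon_n\,(a\cdot e)\,d\varepsilon\to\infty.$$
Apply Lemma 6, with $E=\mathbb R$, to the germs $G$, $\widetilde G$ and $|e|\pm e_i$, in the module they generate together with $1$ and $y$. Put $u=\pi e$, so that $Tu=(1,j\pi y)$.

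Since $\pi G$ is bounded, $(\pi G)'\prec\varepsilon'$. Hence $|u_i|\le\pi|e|\prec\varepsilon_n$. Since $\pi\widetilde G\to\infty$, we have $(\pi\widetilde G)'\succ\varepsilon'/\varepsilon^2$. Hence $a\cdot u\gtrsim1$.

*Step 2: an interior point.* Choose $u_1,\dots,u_k\in\mathcal Z$ whose residues span those of $\mathcal Z$ over the residue field of $O$. Let $U$ be the matrix with these columns. By Step 1, $|U^\top a|\approx1$ for all $a\in D$.

Let $\xi$ be the point of least norm in the convex set $U^\top D$. Then $|\xi|\approx1$, and $a\cdot U\xi\ge|\xi|^2$ for all $a\in D$. So the open ball of radius $|\xi|^2$ around $U\xi$ lies in the closure of $C$. By convexity it lies in $C$.

*Step 3: constant coefficients.* The pair $(\mathbb M,O)$ is a pre-H-field. Indeed, if $f\in O$, then $f'\prec\varepsilon_n'$ for some $n$. If $0\ne g\ll1$, then $g^\dagger\succ\varepsilon_m'$ for all $m$. Since $\varepsilon_m'/\varepsilon_n'\ge\varepsilon_m$ for $m>n$, it follows that $f'\ll g^\dagger$.

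Extend $(\mathbb M,O)$ to an H-closed field $L$. In $L$, each $\xi_i$ differs from a constant $c_i$ by an element of the maximal ideal. So $Uc$ lies in the ball of Step 2, and satisfies the formula defining $C$. Writing $Tu_i=(1,j\eta_i)$, we have
$$TUc=\Big(\sum c_i,\ j\sum c_i\eta_i\Big).$$
Hence $\eta=\sum c_i\eta_i/\sum c_i$ satisfies $\Phi(z,j\eta)$ in $L$.

By the choice of $\varepsilon$, the ring $O\cap H_0$ consists of the bounded germs in $H_0$. So $H_0$ is a substructure of $L$, and model completeness gives a solution in $H_0$. ∎

## 6 Related Work

**Liveness Proof Rules.** Differential variants are due to Platzer [11] and staging sets to Sogokon and Jackson [12]. Rule $\mathrm V_\Phi$ uses Tan and Platzer's treatment of existence and domain constraints [1, 2]. Platzer and Qian [13] prove completeness for open liveness properties with compact initial sets and time horizons. Theorem 3 concerns the soundness of rules over unbounded time. It does not produce dL derivations of them.

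**Escape and Termination.** Ouaknine, Sousa-Pinto and Worrell [14] decide whether an affine ODE has a trajectory trapped in a convex polytope. Corollary 4 contains this decidability result, without its complexity bound, and allows nondeterminism, time dependence and nonlinear constraints. The closest discrete results decide termination of linear constraint loops over the reals [15, 16]. In particular, [15] shows that a non-terminating loop has an exponential-polynomial run with positive rates. Blow up does not arise in these settings.

**Hardy Fields.** Aschenbrenner, van den Dries and van der Hoeven [4] decide whether a system has a solution *in a Hardy field*. Theorem 2 removes that qualification for convex systems. Appendix A.2 uses their chains of logarithmic derivatives [3, §16.1] and their idea of filling a cut by gluing approximations [6]. It adds control over an integral of the resulting germ. The mean value argument in Appendix A.1 is a simple case of the orthogonality studied in [5].

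## 7 Conclusion

A convex semialgebraic variant condition can hold forever only if it can do so without oscillation. This makes the soundness of convex variant rules decidable, including rules that depend on blow up. Finding a practical algorithm, and turning its answers into dL derivations, is left for future work.

## A Proofs

### A.1 Proof of Lemma 6

Let $R=\mathbb M[\partial]$. All spaces $E,E'$ below are finite-dimensional real subspaces of $\mathbb M$. Call $A\in R$ *tame* if, for all $v$ and $E$, there are $W\in\mathcal G$ and $E'$ such that $AW=v$ and
$$\eta\text{ matches }W\text{ over }E'\ \Longrightarrow\ A\eta\text{ matches }v\text{ over }E.$$
Nonzero elements of $\mathbb M$ are tame, and so are products of tame operators. Let $\delta=d/ds$, where $s\in\mathbb M$ and $s\to\infty$. By symmetry, the next two steps only check the case $v-e\ge0$.

**The operator $\delta$ is tame.** Take any $W$ with $\delta W=v$, and let $E'=\{g\in\mathbb M:\delta g\in E\}$. If $v\in E$, then $W\in E'$ and $\eta=W$.

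If $v-\delta g$ is positive, then $W-g$ is nondecreasing and not eventually constant. Either it tends to $\infty$, or we can add a constant to $g$ so that it tends to $0$ from below. Matching forces $\eta-g$ to do the same. In both cases $\delta\eta>\delta g$.

**The operator $A=(\delta^2+1)\delta^2$ is tame.** Work in the variable $s$, and let $E'=\{g\in\mathbb M:Ag\in E\}$. For a finite signed measure $\mu$, put
$$U_\mu(s)=-\int_s^\infty\big(1-\cos(\sigma-s)\big)\,d\mu(\sigma).$$
Then $(\delta^2+1)\delta U_\mu=\mu$ and $U_\mu\to0$. If $\mu_0=v-Ag_0$ is a finite signed measure for some $g_0\in E'$, choose $W$ with $\delta W=\delta g_0+U_{\mu_0}$. Otherwise choose any solution of $AW=v$. Now let $\mu=v-Ag\ge0$ with $g\in E'$.

If $\mu$ has infinite mass, then
$$W-g=\int_{s_0}^s\big(s-\sigma-\sin(s-\sigma)\big)\,d\mu(\sigma)+O(s).$$
So $(W-g)/s\to\infty$. Since $s\in E'$, the same holds for $\eta-g$. Hence $\delta^2(\eta-g)>0$.

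If $\mu$ has finite mass, consider $\delta W-\delta g-U_\mu=\delta(g_0-g)+U_{\mu_0-\mu}$. The left side is a combination of $1,\cos s,\sin s$, and the right side has a limit. So it is constant. After adding a multiple of $s$ to $g$, we have $\delta W-\delta g=U_\mu$. By the previous step, $\delta\eta$ matches $\delta W$ over $\delta E'$. If $\mu=0$, this gives $A\eta=Ag$. Otherwise $\delta(\eta-g)$ tends to $0$ from below, so again $\delta^2(\eta-g)>0$.

Finally, $\xi>0$ in $\mathbb M$ implies $(\delta^2+1)\xi>0$. To see this, integrate $(\delta^2+1)\xi$ against a positive arch of $\sin s$. So $A\eta>Ag$ whenever $\mu\ne0$.

**Tame multiples.** Call a nonzero operator *split* if it is a product of operators of order at most one. We claim that each $A\ne0$ has a split $D$ with $AD$ tame. The proof is by induction on the order of $A$.

By (H3) and the steps above, we can write $A=FA_1$, where $F$ has positive order and $FD_1$ is tame for some split $D_1$. Let $D_2$ generate the right ideal $\{X:A_1X\in D_1R\}$, and write $A_1D_2=D_1A_2$. The module $R/D_2R$ embeds in $R/D_1R$, whose composition factors have dimension one. So $D_2$ is split and $\operatorname{ord}A_2\le\operatorname{ord}A_1$. Since $AD_2=(FD_1)A_2$, induction applied to $A_2$ proves the claim.

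Split operators are tame. Applying the claim repeatedly therefore gives one $D$ that works for finitely many operators at once.

**Rank zero.** We now prove the lemma by induction on the rank of $\mathcal N$. Let $\mathcal O$ be the module of real germs $\sum f_je^{i\varphi_j}$ as in (H3), with every $\varphi_j$ unbounded.

No $o\in\mathcal O$ is positive. Suppose one is. If $\varphi\in\mathbb M$ is bounded, then $e^{i\varphi}\in\mathbb M[i]$, by [9] applied to $\tan((\varphi-\varphi(\infty))/2)$. So we may merge terms until all differences $\varphi_j-\varphi_l$, $j\neq l$, are unbounded. Rescale $o$ so that the $f_j$ have finite limits $c_j$, not all zero. Choose $s\to\infty$ in $\mathbb M$ with $s\prec\varphi_j$ and $s\prec\varphi_j-\varphi_l$ for all $j\ne l$. By van der Corput's first derivative test, $o$ has mean $0$ with respect to $ds$, and $o^2$ has mean $\sum|c_j|^2>0$. This is impossible for a bounded nonnegative function.

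If $\mathcal N$ has rank zero, then $\mathcal N\subseteq\mathbb M\oplus\mathcal O$ by (H3). Let $\pi$ be the projection onto $\mathbb M$. If $h+o$ is positive, then $h>0$, since otherwise $o$ would be positive. So $\pi$ has the required property.

**Positive rank.** Since $R$ is a left and right principal ideal domain, $\mathcal N=\mathcal N_0\oplus Ry$ with $Ry$ free and $1\in\mathcal N_0$. Write $v_i=A_iy+n_i$. Below, $i$ and $j$ range over the indices with $A_i\ne0$.

Choose $D$ with every $A_iD$ tame. Choose witnesses $W_i$ for $v_i$, with a common space $E'\supseteq E$. Solve $DY=y$ in $\mathcal G$, and put $U_i=Y-W_i$. Then $A_iDU_i=-n_i$, so $\mathcal N_0+\sum RU_i$ has smaller rank than $\mathcal N$. Induction gives a map $\pi_0$ on this module. We require it to match over $E'$ all differences $U_j-U_i$, and those of the given germs that lie in $\mathcal N_0$.

No $W_i$ lies in $\mathbb M$, because $v_i$ is not a torsion element. If $W_i\ge e$ and $W_j\le e'$ with $e,e'\in E'$, then $U_j-U_i-(e-e')$ is positive. Hence, with $e,e'$ ranging over $E'$,
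$$\{\pi_0U_i+e:W_i\ge e\}\ <\ \{\pi_0U_j+e':W_j\le e'\}.$$

Both sets lie in a finite-dimensional real subspace of $\mathbb M$, so some $\xi\in\mathbb M$ lies strictly between them. To find it, take a positive basis $b_1\prec\dots\prec b_m$ and fix coefficients from the top. At each step, choose a real number weakly separating the current coefficients of the two sets, and keep only the elements with that coefficient. If there is no such number at $b_l$, one set is empty. Then finish with a term of the appropriate sign, asymptotically between $b_l$ and $b_{l+1}$ (or above $b_m$, if $l=m$). If all coefficients get fixed, one set is empty, and a term $\prec b_1$ finishes.

Now $\xi-\pi_0U_i$ matches $W_i$ over $E'$. Define $\pi=\pi_0$ on $\mathcal N_0$ and $\pi y=D\xi$. Then $\pi v_i=A_iD(\xi-\pi_0U_i)$ matches $v_i$ over $E$. ∎

### A.2 Proof of Lemma 7

Let $d\mu=|f|\,d\varepsilon$ and $\Lambda=\{h\in H^{>0}:\int h\,d\mu<\infty\}$. This is a nonempty initial segment of $H^{>0}$. Since $f$ has no size, $\varepsilon_n\Lambda\subseteq\Lambda$ for all $n$. By (H4), choose $x_0$ in a maximal Hardy field extension with $\Lambda<x_0<H^{>0}\setminus\Lambda$. Call a positive germ *new* if it is not $\asymp$ to any element of $H$. Thus $x_0$ is new.

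**Step 1: coordinates.** Suppose $x_i$ is new. Then $x_i^\dagger\notin H$. If $x_i^\dagger$ is immediate over $H$, stop and put $n=i$ and $y=x_n^\dagger$. We call this the *finite case*. Otherwise we can write
$$x_i^\dagger=b_{i+1}+\sigma_{i+1}x_{i+1},\qquad b_{i+1}\in H,\quad\sigma_{i+1}=\pm1,\quad x_{i+1}\text{ new}.\tag{3}$$
Put $g_i=\exp\int b_{i+1}\in H$ and $Z_i=(x_i/g_i)^{\sigma_{i+1}}$. Then $Z_i^\dagger=x_{i+1}$, so $Z_i\succ1$ and $\log Z_i$ is new. Whenever $Z_{i+1}$ exists, one of the following holds at $i$:

- **(S)** some $h\in H$ has $Z_{i+1}\prec h\prec Z_i$;
- **(U)** $Z_i^\dagger=g_{i+1}Z_{i+1}$, and $g_{i+1}\zeta$ is non-integrable for some $\zeta\in H^{>0}$ with $1\prec\zeta\prec Z_{i+1}$.

To see this, let $G\not\asymp1$ be an antiderivative of $g_{i+1}$, and put $\zeta=\max(|G|,1/|G|)$. Then $Z_i^\dagger=\zeta^\dagger|G|Z_{i+1}^{\pm1}$, and this germ is not integrable. If $\log Z_{i+1}\prec\log\zeta$, this forces $|G|=\zeta$, and (S) holds with $h=\zeta$. Otherwise $\log\zeta\prec\log Z_{i+1}$. This forces the exponent $+1$, and (U) holds.

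In both cases $Z_{i+1}^q\prec Z_i$ for all $q$, using (1) in case (U).

In the finite case, $y-h^\dagger$ is asymptotic to an element of $H$ for every $h\in H^{>0}$. Integrating gives
$$\log(x_n/h)\sim\lambda\quad\text{for some unbounded }\lambda\in H.\tag{4}$$

**Step 2: conditions.** For a positive function $w$, put $x_0(w)=w$. Define $x_i(w)$, $Z_i(w)$ and $y(w)$ by the formulas above. Consider these pointwise *conditions* on $w$:

- **(B)** $x_i(w)>l$ and $x_i(w)<u$, for $l,u\in H^{>0}$ with $l\prec x_i$ and $x_i\prec u$ respectively;
- **(R)** $Z_{i+1}(w)^q<Z_i(w)$, for $q\in\mathbb N$ and indices $i$ with (U);
- **(P)** in the finite case, $|(\phi^{-1}\partial)^j((y(w)-b)/\rho)|\le1$, for $j\in\mathbb N$, $b,\rho\in H$ with $y-b\prec\rho$, and non-integrable $\phi\in H^{>0}$.

By (H4), we restrict $l$, $u$, $(b,\rho)$ and $\phi$ to countable sets that approach their respective cuts.

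*A germ $w$ that is eventually $C^k$ for each $k$, and eventually satisfies each condition, generates a Hardy field over $H$.* A differential polynomial in $w$ is a polynomial in the $x_i(w)$. Its coefficients lie in $H$ or, in the finite case, are differential polynomials in $y(w)$. By (H5) and (P), the nonzero coefficients are asymptotic to elements of $H$. So it suffices to show that each monomial $h\prod x_i(w)^{k_i}$, with $h\in H^{>0}$ and $k\ne0$, tends to $0$ or $\infty$. One term then dominates.

First consider a monomial in the $Z_i(w)$, with rational exponents, whose first nonzero exponent is $k_i$. By (R) or (S), it lies between $hZ_i(w)^{k_i/2}$ and $hZ_i(w)^{2k_i}$. Since $\log Z_i$ is new, (B) gives both bounds the same limit, $0$ or $\infty$.

Next compare $x_n$ with such a monomial in the $Z_i$. By (4), $he^{\lambda/2}$ or $he^{2\lambda}$ separates them, so (B) also decides the comparison for $w$. Comparisons of $x_n(w)$ with elements of $H$ are decided by (B) directly.

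This argument also shows that a strict comparison of two monomials follows, at large times, from finitely many conditions. These involve only indices between the first and last index occurring.

**Step 3: controls.** Fix a finite set $\Omega$ of conditions. In the finite case put $r=n+1$ and $x_r=y$. Otherwise take $r\ge1$ such that $\Omega$ mentions only $x_0,\dots,x_r$. Regard $x_r(w)$ as a control. Together with initial values, it determines the lower coordinates by integration. Each coordinate depends monotonically on its initial value and on the next coordinate.

Enlarge $\Omega$ for $i=0,\dots,r-1$ in turn:

- For each bound $l$ or $u$ on $x_i$, add conditions on $x_{i+1}$ that imply $x_i(w)^\dagger>l^\dagger$ or $x_i(w)^\dagger<u^\dagger$.
- For each (R) at $i\le r-2$, add conditions on $x_{i+1},x_{i+2}$ that imply $q\,x_{i+2}(w)<x_{i+1}(w)$.

Downward induction on $i$ now gives an invariance property. If $\Omega$ holds at a large time $\tau$, and its conditions involving $x_r$ continue to hold, then all of $\Omega$ continues to hold.

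If the control eventually equals some $a\in H$, then the germ of $w$ lies in $H$. Each ratio $x_i(w)/x_i$ with $i<r$ tends to $0$ or $\infty$, according to the sign of its logarithmic derivative. So whether $w\in\Lambda$ depends only on the side of $x_r$ on which $a$ lies. Call $a$ *safe* if $w\in\Lambda$.

Call $h\in H^{>0}$ *close* if $x_r(h)$ lies in a sufficiently small interval around $x_r$, with endpoints in $H\cup\{\infty\}$. In the finite case with $n\ge1$, we also require $Z_{n-1}(h)$ to exceed a large constant. A sufficiently close $h$ eventually satisfies any prescribed finite set of conditions, for the following reasons.

By (S), (U), (4) and the newness of $\log Z_i$, each bound $l\prec x_i$ can be improved to $l\prec l_1\prec x_i$ with $l_1\in H$. The same holds for upper bounds. The only possible exceptions are constant lower bounds on $Z_{n-1}$, which closeness covers. Now $x_i(h)^\dagger>l_1^\dagger$ implies $x_i(h)\succ l$, and $x_i(h)\succ l$ implies $x_i(h)^\dagger>l^\dagger$. Every element of $H$ is a logarithmic derivative, so these implications carry (B) from index $r$ to all other indices. Then (R) follows from (1). Condition (P) holds because $\phi^{-1}\partial$ preserves infinitesimals in $H$.

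**Step 4: one excursion.** *Let $h\in\Lambda$ be sufficiently close. For all large $\tau$, there is a function $w$ that agrees with $h$ up to time $\tau$, satisfies $\Omega$ afterwards, and has $\int_\tau^\infty w\,d\mu=1$. Its germ lies in $\Lambda$ and is as close as we prescribe.*

Let $a_0=x_r(h)$. Choose a much closer $\tilde h\in\Lambda$, with each coordinate nearer to $x_i$ than that of $h$, and put $a_1=x_r(\tilde h)$. If $\Lambda\ne H^{>0}$, then every $x_i$ is bounded by an element of $H$, and we choose an unsafe $a_2\in H$ near $x_r$. If $\Lambda=H^{>0}$, then every $x_i>H$, all signs in (3) are positive, and (U) holds everywhere. In that case put $a_2=Ca_1$, with a constant $C\ge1$ chosen below.

Let $s=\int\phi$ for the smallest $\phi$ in $\Omega$, or $s=t$ if there is none. For $\theta\ge0$, define a *target* $a^\theta$ that starts at time $\tau$:

1. In one unit of $s$, it moves from $a_0$ to $a_1+\min(\theta,1)(a_2-a_1)$.
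2. It follows that germ for $\theta$ units.
3. In one more unit it moves to $a_1$, which it follows from then on.

Both moves are convex interpolations with a fixed smooth cutoff. For large $\tau$, all targets satisfy the conditions (B) and (P) on $x_r$ in $\Omega$. If $\Omega$ has no condition (R) at $r-1$, use $a^\theta$ as the control.

Otherwise, let $q$ be the largest exponent in these conditions. Put $Z=Z_{r-1}(w)$, $g=g_r$ and $\kappa=gZ^{1/(2q)}$. Use the feedback control
$$x_r(w)=a^\theta\,\psi(\kappa/a^\theta),$$
where $\psi$ is smooth with $\min(x,1)\le\psi(x)\le\min(2x,1)$. Then $x_r(w)\le2\kappa$, which ensures (R), since $Z$ is large and increasing.

By closeness, $\kappa\ge a_0$ initially, and each $a_j/g\ge\zeta^2$, with $\zeta$ from (U). By (1), $(a_j/g)^\dagger\prec a_j$. So an inequality $\kappa\ge a_j$ persists for as long as the target is at least $a_j$. In particular, the control stays between the least and the greatest $a_j$ in use. Whenever $\kappa<a^\theta$, we have
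$$Z^\dagger\ge\kappa\ge g\zeta Z^{1/(4q)}.$$
Since $g\zeta$ is not integrable, $Z$ would blow up if this continued. So once the target follows some $a_j$, the control equals it after a bounded time. The bound is locally uniform in $\theta$ and independent of $C$.

With either control, we obtain functions $w_\theta$ that satisfy $\Omega$ and have germs in $\Lambda$. Let $I(\theta)=\int_\tau^\infty w_\theta\,d\mu$.

- *$I$ is continuous.* For bounded $\theta$, all controls equal $a_1$ after a common time. Monotonicity then gives a common majorant in $\Lambda$, and dominated convergence applies.
- *$I(0)<1$ for large $\tau$.* The control stays between $a_0$ and $a_1$, so $w_\theta\le\tilde h$ for $\theta=0$.
- *$I(\theta)>1$ for large $\theta$.* If $a_2$ is unsafe, then $w_\theta$ agrees on longer and longer intervals with a germ of infinite integral. If $a_2=Ca_1$, the control equals $Ca_1$ from a fixed time on, for as long as we wish. There $w_\theta\to\infty$ as $C\to\infty$. Since $\mu$ has unbounded support, large $C$ and $\theta$ suffice.

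Choose $\theta$ with $I(\theta)=1$ and put $w=w_\theta$. Its final control is $a_1$, so only the requirement on $Z_{n-1}(w)$ in the finite case remains. This coordinate is increasing. If $w$ depends decreasingly on it, safety gives $Z_{n-1}(w)\succ Z_{n-1}\succ1$. Otherwise, suppose it stays below the constant that $Z_{n-1}(\tilde h)$ was chosen to exceed. Then $w\le\tilde h$ by monotonicity, which contradicts $I(\theta)=1$ for large $\tau$.

**Step 5: concatenation.** Make excursions at times $\tau_1<\tau_2<\cdots$. The $k$-th excursion respects the first $k$ conditions and ends in a germ $h_k\in\Lambda$ that is close enough for the next one. Between excursions, follow $h_k$:

1. until $\int_{\tau_k}^tw\,d\mu\ge1/2$ and $\int_t^\infty\varepsilon_kh_k\,d\mu<2^{-k}$;
2. then through an interval $B_k$ with $\int_{B_k}\gamma_i\,d\varepsilon\ge1$ for all $i$;
3. then until a large time $\tau_{k+1}$ with $\varepsilon(\tau_{k+1})\ge2^{k+1}$, after which the next excursion is $C^{k+1}$.

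By Step 2, the resulting germ $w$ generates a Hardy field over $H$. Each stage contributes between $1/2$ and $1$ to $\int w\,d\mu$, which gives the first two assertions of the lemma. The other two hold with $B=\bigcup_kB_k$. ∎
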